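# A Short Convergence Proof for Distributed Resource Allocation With Time-Varying Quadratic Cost Functions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang, Sun, and Ren proposed three signum-coupled algorithms for tracking the optimal allocation of a fixed demand under time-varying quadratic costs. This article gives a short, self-contained proof of all three convergence theorems. The setting is theirs: a fixed connected undirected graph, bounded coefficients with bounded derivatives, and positive Hessians that are either identical or constant. We apply one Hölder inequality directly to a tracking error, so no centralized comparison system or separate consensus proof for the multipliers is needed. For identical Hessians, the resulting gain conditions are weaker than the original ones and independent of the initial states. For constant Hessians, we make explicit the zero-sum initialization that the original proof uses implicitly. Every positive multiplier gain then works if the estimator reaches agreement, and an explicit gain works even if it does not.**

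***Index Terms*—Distributed algorithms, nonsmooth systems, resource allocation, time-varying optimization.**

## I. Introduction

In distributed resource allocation, a network of agents divides a demand at minimum total cost by exchanging information between neighbors. When the costs vary with time, the agents have to follow a moving optimizer. A centralized continuous-time prediction–correction method for such problems is given in [2]. Signum couplings are used in [3] for distributed unconstrained optimization, and in [4] for allocation with fixed costs and varying resources.

Wang, Sun, and Ren [1] combine these ideas for time-varying quadratic costs. Their main result consists of three convergence theorems, two for identical Hessians and one for nonidentical constant Hessians. Later algorithms treat varying resources [5], nonidentical time-varying Hessians [6], and local feasibility constraints [7].

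This article gives a simpler proof of the three theorems of [1], with the algorithms unchanged. The idea is that the signum coupling is unaffected by a common shift or a positive rescaling of its argument. It can therefore be read as a feedback of the error from the optimum, although no agent knows that optimum. Once the gain is large enough to supply the edge flow needed to stay optimal, the squared error satisfies a linear differential inequality, and convergence follows.

Comparison with the literature: The proofs in [1] pass through a centralized system and two convergence results from [2]. For identical Hessians, they also use two consensus lemmas with different Lyapunov functions, Barbalat's lemma, and separate estimates for sums of states and of multipliers. For constant Hessians, they invoke the average tracking theorem of [8] and the finite-time consensus theorem of [9]. The analysis of a different algorithm in [7] likewise proves consensus first and optimality afterward. Our proof uses none of these results and obtains agreement and optimality from the same estimate. We know of no proof of the three theorems other than that in [1].

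The individual tools are known. The decay of the stationarity residual is the prediction–correction principle of [2] and is equivalent to [1, eq. (20)]. Lemma 1 is the elementary direction of the duality between total variation and edge flows; see Ben-Ameur, Bianchi, and Jakubowicz [10, Props. 1 and 2]. The same Hölder estimate is applied to a disagreement variable in [1, App. B], following George and Freeman [11]. Comparing two trajectories by monotonicity is classical [12]. Our contribution is the choice of error variables for which this estimate proves the theorems directly, together with the resulting gain conditions.

## II. Preliminaries

### A. Notation and Graph Theory

Throughout, $N\ge2$ agents communicate over a fixed connected undirected graph with incidence matrix $B$ and Laplacian $L=BB^T$. Let $\|\cdot\|$ be the Euclidean norm or its induced norm, $\mathbf 1$ the vector of ones, and $\Pi=I-\mathbf 1\mathbf 1^T/N$. Put $\rho=\sqrt{\lambda_2(L)}$, where $\lambda_2(L)$ is the smallest positive eigenvalue of $L$.

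The matrix $B$ has range $\mathbf 1^\perp$ and smallest positive singular value $\rho$. Hence its pseudoinverse $B^+=(B^TB)^+B^T$ satisfies

$$BB^+=\Pi,\quad B^+\mathbf 1=0,\quad \|B^+\|=\rho^{-1},\quad \|(B^TB)^+\|=\rho^{-2},\tag{1}$$

and

$$\|B^Tu\|_1\ge\|B^Tu\|\ge\rho\|u\|\quad\text{if }\mathbf 1^Tu=0.\tag{2}$$

### B. Nonsmooth Coupling

The algorithms use the sums $\sum_{j\in N_i}\operatorname{sign}(y_i-y_j)$ over the neighbors of agent $i$. These are the entries of $B\operatorname{sign}(B^Ty)$, whose set-valued version is

$$S(y)=\{Bs:\ \|s\|_\infty\le1,\ s_k=\operatorname{sign}((B^Ty)_k)\text{ whenever }(B^Ty)_k\ne0\}.$$

By definition,

$$S(py+q\mathbf 1)=S(y)\qquad(p>0,\ q\in\mathbb R).\tag{3}$$

A *solution* is a locally absolutely continuous trajectory on $[0,\infty)$ that satisfies the equations almost everywhere, with each coupling vector taken from the corresponding set $S(\cdot)$. This includes every Filippov solution, since $S$ is upper semicontinuous with compact convex values. All differential relations below hold almost everywhere. Existence is addressed in Appendix B.

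*Lemma 1:* Let $v\in S(u)$. Then $\mathbf 1^Tv=0$, $u^Tv=\|B^Tu\|_1$, and $y^Tv\le\|B^Ty\|_1$ for every $y$. Moreover,

$$u^T(\Pi d-kv)\le0\quad\text{whenever }k\ge\|B^+d\|_\infty.\tag{4}$$

*Proof:* See Appendix A. ∎

### C. Problem Formulation and Prediction–Correction Identity

For a constant demand $b$, the problem is

$$\min_{x\in\mathbb R^N}\ \sum_{i=1}^N\Big(\tfrac12a_i(t)x_i^2+c_i(t)x_i+g_i(t)\Big)\quad\text{s.t.}\quad\mathbf 1^Tx=b,$$

where $a_i(t)>0$ and $a_i,c_i$ are differentiable. It is always feasible. Its minimizer $x^*(t)$ and scalar multiplier $\lambda^*(t)$ are determined by

$$a_ix_i^*+c_i+\lambda^*=0,\qquad\mathbf 1^Tx^*=b.\tag{5}$$

Agent $i$ holds a state $x_i$, a multiplier $\lambda_i$, and a share $b_i$ of the demand. We write $x,\lambda,\mathbf b,c$ for the stacked vectors and drop the hats used in [1]. A solution *tracks the optimum* if

$$x(t)-x^*(t)\to0\quad\text{and}\quad\lambda(t)-\lambda^*(t)\mathbf 1\to0\qquad(t\to\infty).$$

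By (5), the stationarity residual is

$$r_i:=a_ix_i+c_i+\lambda_i=a_i(x_i-x_i^*)+(\lambda_i-\lambda^*).\tag{6}$$

In each algorithm below, adding $a_i$ times the equation for $\dot x_i$ to the equation for $\dot\lambda_i$ gives $a_i\dot x_i+\dot\lambda_i=-\alpha r_i-\dot a_ix_i-\dot c_i$. Thus $\dot r=-\alpha r$, and

$$r(t)=e^{-\alpha t}r(0).\tag{7}$$

## III. Main Results

Theorems 1–3 correspond to the theorems with the same numbers in [1].

### A. Resource Allocation With Identical Hessians

The following is Assumption 3 of [1]. It does not require $\inf_t a(t)>0$, and neither do our proofs.

*Assumption 1:* All $a_i$ equal one function $a(t)>0$, and $a,\dot a,c_i,\dot c_i$ are bounded.

Put $\sigma=\dot a/a$. Solving (5) and differentiating gives

$$x^*=\frac bN\mathbf 1-\frac{\Pi c}{a},\qquad a\dot x^*=\Pi(\sigma c-\dot c).\tag{8}$$

#### 1) First Algorithm

For constant shares with $\mathbf 1^T\mathbf b=b$, the algorithm [1, eq. (19)] is

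$$\begin{aligned}\dot x&=-\alpha(x-\mathbf b)+\tau a^{-1}v,\qquad v\in S(\lambda),\\ \dot\lambda&=-\alpha\lambda-\alpha c-\dot c-\alpha a\mathbf b-\dot ax-\tau v.\end{aligned}\tag{9}$$

The gains prescribed in [1] are $\alpha>\kappa:=\sup_t|\sigma|$ and $\tau\ge D\sqrt{2N}/\rho$, where, for all $i$,

$$D>\sup_t|\alpha c_i+\dot c_i+\alpha ab_i|+\kappa\big(M_i+|a(0)x_i(0)+\lambda_i(0)|\big)\tag{10}$$

and $M_i=\sup_t|c_i+\dot c_i/\alpha|$. Define $d=\sigma c-\dot c-\alpha c-\alpha a\mathbf b$.

*Theorem 1:* Let the graph be connected and undirected, and let Assumption 1 hold. If $\alpha>\kappa$ and

$$\tau>\limsup_{t\to\infty}\|B^+d(t)\|_\infty,\tag{11}$$

then every solution of (9) tracks the optimum. The gains prescribed in [1] satisfy (11).

*Proof:* Let

$$u=\frac{\lambda-\lambda^*\mathbf 1}{a}=\frac ra+x^*-x,$$

where the second equality is (6). By (3), $v\in S(u)$. By (8), $a(x^*-\mathbf b)=-\Pi(c+a\mathbf b)$, so $a\dot x^*+\alpha a(x^*-\mathbf b)=\Pi d$. Using (7) and (9), we get

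$$\begin{aligned}\dot u&=-(\alpha+\sigma)\frac ra+\dot x^*+\alpha(x-\mathbf b)-\frac{\tau v}a\\&=-\alpha u-\sigma\frac ra+\frac{\Pi d-\tau v}{a}.\end{aligned}$$

For large $t$, (4) applies to the last term. Since $\kappa<\alpha$,

$$\frac{d}{dt}\|u\|^2\le-2\alpha\|u\|^2+2\kappa\|u\|\,\|r/a\|\le-\alpha\|u\|^2+\alpha\|r/a\|^2.$$

Now $a(t)\ge a(0)e^{-\kappa t}$, so $r/a\to0$ by (7). Hence $u\to0$. It follows that $x-x^*=r/a-u\to0$ and, since $a$ is bounded, $\lambda-\lambda^*\mathbf 1=au\to0$.

To check the gains of [1], integrate $|\dot c_i+\alpha c_i|\le\alpha M_i$ to obtain $\limsup|c_i|\le M_i$. Then (10) gives $\limsup|d_i|<D$, and (1) gives $\limsup\|B^+d\|_\infty\le D\sqrt N/\rho<\tau$. ∎

*Remark 1:* For large $t$, condition (11) makes the optimal trajectory itself a solution of (9), with edge values $s=B^+d/\tau$. The proof compares an arbitrary solution with this one. It also shows that the initial-state term in (10), which motivates the second algorithm in [1], can be deleted.

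#### 2) Second Algorithm

Here the shares evolve, starting from $\mathbf 1^T\mathbf b(0)=b$. With $\delta=-c-a\mathbf b$, the algorithm [1, eq. (24)] is

$$\begin{aligned}\dot{\mathbf b}&=a^{-1}(\zeta L\delta+\mu v),\qquad v\in S(\delta),\\ \dot x&=-\alpha(x-\mathbf b)+\dot{\mathbf b},\\ \dot\lambda&=-\alpha\lambda-\alpha c-\dot c-\alpha a\mathbf b-a\dot{\mathbf b}-\dot ax.\end{aligned}\tag{12}$$

The gains prescribed in [1] satisfy $\zeta>\kappa/\rho^2$ and, for all $t$,

$$\mu>1+\|(B^TB)^+\|_\infty\|B^T(\sigma c-\dot c)\|_\infty.$$

*Theorem 2:* Let the graph be connected and undirected, and let Assumption 1 hold. If $\alpha,\zeta>0$ and

$$\mu\ge\sup_t\|B^+(\sigma c-\dot c)\|_\infty,\tag{13}$$

then every solution of (12) with $\mathbf 1^T\mathbf b(0)=b$ tracks the optimum exponentially fast. The gains prescribed in [1] satisfy (13).

*Proof:* Let $u=x^*-\mathbf b$. Since $\mathbf 1^T\dot{\mathbf b}=0$, we have $\mathbf 1^Tu=0$. By (5), $\delta=au+\lambda^*\mathbf 1$, so $L\delta=aLu$ and $v\in S(u)$. Thus (8) gives

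$$\dot u=-\zeta Lu+\frac{\Pi(\sigma c-\dot c)-\mu v}{a}.$$

By (4) and (2), $\frac{d}{dt}\|u\|^2\le-2\zeta\rho^2\|u\|^2$. Also, $x-\mathbf b$ decays as $e^{-\alpha t}$ by (12). Hence both $x-x^*=(x-\mathbf b)-u$ and $\lambda-\lambda^*\mathbf 1=r-a(x-x^*)$ decay exponentially. The last assertion follows from $B^+=(B^TB)^+B^T$. ∎

### B. Estimator-Based Resource Allocation With Nonidentical Constant Hessians

The following is Assumption 4 of [1] without its bound on $\ddot c_i$.

*Assumption 2:* Each $a_i>0$ is constant, and $c_i,\dot c_i$ are bounded.

Fix constant shares with $\mathbf 1^T\mathbf b=b$, and put

$$h_i=\frac{\alpha c_i+\dot c_i}{a_i}+\alpha b_i,\qquad H=\sup_t\|B^Th\|_1<\infty,\qquad\bar\theta=\frac1N\sum_{i=1}^Na_i^{-1}.$$

The estimator and algorithm [1, eqs. (30), (31)] are

$$\begin{aligned}\dot\xi&\in-\gamma S(\omega),&\omega&=\xi+h,\\ \dot\psi&\in-\beta S(\theta),&\theta_i&=\psi_i+a_i^{-1},\end{aligned}\tag{14}$$

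$$\begin{aligned}\dot x_i&=-a_i^{-1}(\alpha a_ix_i+\alpha c_i+\alpha\lambda_i+\dot c_i+\dot\lambda_i),\\ \dot\lambda_i&=-\alpha\lambda_i-\omega_i/\theta_i-\eta v_i,\qquad v\in S(\lambda).\end{aligned}\tag{15}$$

The division by $\theta_i$ is well defined whenever all $\theta_i(0)>0$, for instance when $\psi(0)=0$; see Appendix B. The estimator is initialized with

$$\mathbf 1^T\xi(0)=\mathbf 1^T\psi(0)=0.\tag{16}$$

*Theorem 3:* Let the graph be connected and undirected, let Assumption 2 hold, and let $\alpha,\beta,\gamma>0$. For a solution of (14)–(16), put $\Omega=\limsup_{t\to\infty}\|B^+\omega\|_\infty$. Then $\Omega\le3H/\rho^2$, and the solution tracks the optimum if $\eta>\Omega/\bar\theta$. In particular, it does so in each of the following cases:

1. $\eta>0$ and $\omega_i-\omega_j\to0$ for all $i,j$;
2. $\eta>3H/(\rho^2\bar\theta)$.

*Proof:* By Lemma 1, the sums in (16) remain zero. Thus $e=\theta-\bar\theta\mathbf 1$ has zero sum, and Lemma 1, (3), and (2) give

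$$\tfrac12\tfrac{d}{dt}\|e\|^2=-\beta\|B^Te\|_1\le-\beta\rho\|e\|.$$

Hence $\theta=\bar\theta\mathbf 1$ for $t\ge\|e(0)\|/(\beta\rho)$.

By (5), $N\bar\theta\lambda^*=-b-\sum_ic_i/a_i$, so

$$N\bar\theta(\dot\lambda^*+\alpha\lambda^*)=-\mathbf 1^Th=-\mathbf 1^T\omega.$$

For large $t$, the error $u=\lambda-\lambda^*\mathbf 1$ therefore satisfies

$$\dot u=-\alpha u+\Pi(-\omega/\bar\theta)-\eta v,\qquad v\in S(u).$$

If $\eta>\Omega/\bar\theta$, then (4) gives $\frac{d}{dt}\|u\|^2\le-2\alpha\|u\|^2$ for large $t$. Hence $u\to0$ and $x_i-x_i^*=(r_i-u_i)/a_i\to0$. In case 1, $\Omega=0$ because $B^+\mathbf 1=0$.

It remains to bound $\Omega$, which also settles case 2. Writing $\xi=\omega-h$ and using Lemma 1 and (2), we obtain

$$\tfrac12\tfrac{d}{dt}\|\xi\|^2\le-\gamma\big(\|B^T\omega\|_1-H\big)\le-\gamma\big(\rho\|\xi\|-2H\big).$$

Thus $\limsup\|\xi\|\le2H/\rho$. By (1), $\|B^+\omega\|_\infty\le\|\xi\|/\rho+H/\rho^2$, so $\Omega\le3H/\rho^2$. ∎

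*Remark 2:* Theorem 3 of [1] assumes $\gamma>\max_i\sup_t|\dot h_i|$ and leaves $\eta>0$ to be chosen in its proof. That choice depends on a time $T$ after which $\omega_i=\mathbf 1^Th/N$ and $\theta_i=\bar\theta$ for all $i$.

If such a $T$ exists, then (16) must hold, because the two sums are conserved. Case 1 then gives the conclusion of [1] for every $\eta>0$, including the gain chosen there.

However, the stated bound on $\gamma$ does not guarantee that $T$ exists, even under (16). When it does not, the prescription for $\eta$ in [1] is undefined, and case 2 supplies a valid gain with the same $\gamma$.

## IV. Analytical Examples

Two examples show that neither (16) nor the condition on $\eta$ can simply be omitted from Theorem 3. They play no part in the proofs.

*Scenario I (initialization):* Take $\psi(0)=0$ and $\mathbf 1^T\xi(0)=m\ne0$. Once $\theta=\bar\theta\mathbf 1$, the error $u=\lambda-\lambda^*\mathbf 1$ satisfies $\mathbf 1^T\dot u=-\alpha\mathbf 1^Tu-m/\bar\theta$. Hence $\mathbf 1^Tu\to-m/(\alpha\bar\theta)\ne0$, and tracking fails for all positive gains.

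*Scenario II (gains):* This example uses the familiar obstruction of a small cut; compare [10] and [13]. On the path $1$–$2$–$3$–$4$, take $a_i=\alpha=1$, $b_i=0$, $\xi(0)=\psi(0)=0$, $\gamma=3/2$, and

$$c_1=c_2=-c_3=-c_4=\tfrac12(\sin t-\cos t).$$

Then $\theta\equiv\mathbf 1$, $\lambda^*\equiv0$, and $h=[1,1,-1,-1]^T\sin t$, so $\gamma$ satisfies the bound of [1].

Only one edge leaves $\{1,2\}$, so $|v_1+v_2|\le1$ for every coupling vector $v$. Therefore $w=\omega_1+\omega_2$ satisfies

$$\dot w\ge2\cos t-\tfrac32\ge\tfrac14\quad\text{on }J_n=[2\pi n-\tfrac12,\,2\pi n+\tfrac12],\quad n\ge1.$$

Thus $w$ is not eventually zero, and the time $T$ of Remark 2 does not exist.

Moreover, the integrals of $w$ over the two halves of $J_n$ differ by at least $1/16$. The sum $z=\lambda_1+\lambda_2$ satisfies $|\dot z+z+w|\le\eta$. If $z\to0$, each of those integrals has absolute value at most $\eta/2+o(1)$. Tracking therefore fails for $0<\eta<1/16$.

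## V. Conclusion

Each of the three convergence theorems of Wang, Sun, and Ren follows from the residual identity (7) and the inequality (4), applied to one error vector. For identical Hessians, the argument covers the original gains and weakens the conditions on them. For constant Hessians and zero-sum estimator initialization, it covers the original multiplier gain whenever that gain is defined, and it gives an explicit gain that is valid for all positive estimator gains.

## Appendix A: Proof of Lemma 1

Write $v=Bs$ as in the definition of $S(u)$. Then $y^Tv=(B^Ty)^Ts\le\|B^Ty\|_1$. This product is zero for $y=\mathbf 1$ and equals $\|B^Tu\|_1$ for $y=u$. Finally, by (1),

$$u^T\Pi d=(B^Tu)^TB^+d\le\|B^Tu\|_1\|B^+d\|_\infty\le k\,u^Tv.\qquad∎$$

## Appendix B: Existence of Solutions

The convergence proofs apply to every solution. That solutions exist follows from a standard theorem [14]. Suppose $F(t,y)$ has nonempty compact convex values, is measurable in $t$ and upper semicontinuous in $y$, and is bounded in norm by $k(t)(1+\|y\|)$ with $k$ locally integrable. Then $\dot y\in F(t,y)$ has a solution on $[0,\infty)$ from every initial state. This applies to (9), (12), and (14), after substituting the derivatives that occur on the right-hand sides.

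For (15), suppose $m=\min_i\theta_i(0)>0$, and put $z_i=\max\{m-\theta_i,0\}$. Write $\dot\theta=-\beta Bs$ with $s$ as in the definition of $S(\theta)$. Since $z_i$ is a nonincreasing function of $\theta_i$, we have $(B^Tz)_ks_k\le0$ on every edge. Thus

$$\tfrac12\tfrac{d}{dt}\|z\|^2=\beta(B^Tz)^Ts\le0.$$

As $z(0)=0$, it follows that $\theta_i(t)\ge m$ for all $t$. The existence theorem then applies to (15), with the estimator trajectory as a given input.
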